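# Local Approximation of Planar Isotonic Regressions and of the Contrast Invariant SNR

Claude

*Autonomous unpublished manuscript*

**Abstract** The contrast invariant signal-to-noise ratio (SNR) of Weiss, Escande, Bathie and Dong compares a two-dimensional image $u_0$ with a reference $u_1$ through an isotonic regression on a planar directed acyclic graph. We show that, for gray levels in $[0,1]$ and a fixed additive accuracy $\epsilon$ per pixel, this regression is a local operation. Every planar order can be replaced by $\epsilon^{-O(1)}$ comparisons per pixel, independently of the number $n$ of pixels. Given these comparisons, a first order solver needs $\epsilon^{-O(1)}$ iterations, and the regression error can be estimated from $\exp(\epsilon^{-O(1)})$ pixels of $u_0$. Monotonicity of Boolean functions on any planar directed acyclic graph can be tested with $\epsilon^{-O(1)}$ queries, where the previous bound was $O(\log^2 n/\epsilon)$. For the adjacency graphs of three-dimensional images, both the number of comparisons per voxel and the number of voxels read must grow with $n$. The comparisons depend only on $u_1$ and $\epsilon$. We prove that they exist and give an online procedure to learn them, but no worst-case polynomial time construction.

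**Keywords** Local contrast change, isotonic regression, planar graph, directed Poincaré inequality, monotonicity testing, local algorithm.

## 1 Introduction

A local contrast change [2] is defined by inequalities between neighboring regions. These inequalities propagate along paths, so that the best contrast change at one pixel may depend on the whole image. This paper asks whether the cost of that dependence has to grow with the resolution.

### 1.1 Contrast changes and planar orders

Let $\Omega$ be a set of $n$ pixels, $G=(V,E)$ a directed acyclic graph (DAG), and $\pi:\Omega\to V$ any map. We write $v\leadsto w$ if $G$ has a directed path from $v$ to $w$, possibly of length zero. Set

$$P=\{(x,y)\in\Omega^2:\ x\ne y,\ \pi(x)\leadsto\pi(y)\},\qquad \mathcal U=\{u\in\mathbb R^\Omega:\ u(x)\le u(y)\ \ \forall (x,y)\in P\}.$$

The isotonic regression of an image $u_0$ is the minimizer $u^\star$ in

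$$\Delta=\min_{u\in\mathcal U}\tfrac12\|u-u_0\|_2^2. \tag{1}$$

In [1], $G$ is built from a reference image $u_1$, $\pi$ sends a pixel to its level-line, and the contrast invariant SNR is $-10\log_{10}(\Delta/\|u_0\|_2^2)$. Three graphs are considered there: the chain of gray levels, the tree of shapes, and the adjacency graph of the 4-connected level-lines. The last one is obtained by contracting connected subsets of a grid, so all three are planar.

The authors of [1] treat the third model with an accelerated gradient method on the dual. They looked for a universal bound on the dual solution, which would control the number of iterations, and found instead a chain on which the method behaves as a slow diffusion. On that chain, $k$ iterations started from zero modify only the pixels within distance $k$ of a jump. Even a fixed accuracy then requires order $n$ iterations.

### 1.2 Main result

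We show that a universal bound holds once the arcs of $G$ are replaced by well-chosen comparisons. Let $\operatorname{dist}_1$ denote the $\ell^1$ distance. The *degree* of a set $H\subseteq P$ is the largest number of its pairs that contain a given pixel.

**Theorem 1** *There is an absolute constant $C$ with the following property. For every planar DAG $G$, every map $\pi$ and every $\epsilon\in(0,1/2]$, there is a set $H\subseteq P$ of degree at most $\epsilon^{-C}$ such that*

$$\operatorname{dist}_1(v,\mathcal U)\le \epsilon n+\sum_{(x,y)\in H}\big(v(x)-v(y)\big)_+\qquad\text{for all } v\in[0,1]^\Omega. \tag{2}$$

We call $H$ a *comparison graph with tolerance $\epsilon$*. Inequality (2) is a directed Poincaré inequality with constant one and an additive error. It requires no regularity of the level-lines and no assumption on their number or areas.

### 1.3 Applications and limitations

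The following statements concern planar DAGs and gray levels in $[0,1]$, with $H$ given.

*Change detection.* One can distinguish $u_0\in\mathcal U$ from $\operatorname{dist}_1(u_0,\mathcal U)\ge\epsilon n$ by reading $\epsilon^{-O(1)}$ pixels (Corollary 1).

*Projection.* An accelerated dual method on $H$ approximates $u^\star$ with root mean square error $\epsilon$ in $\epsilon^{-O(1)}$ iterations (Theorem 3).

*Image quality and registration.* The value $\Delta/n$ can be estimated within $\epsilon$ in a time that does not depend on $n$ (Corollary 2).

Planarity cannot be dropped, as shown by the adjacency model in dimension three (Theorem 4).

These results are structural. The exponent $C$ given by the proof is very large, and we report no numerical experiments. The graph $H$ comes from a minimax argument, and our only worst-case way to find it is an exhaustive search. Section 3.4 gives an efficient substitute for sequences of images.

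## 2 Existing approaches

### 2.1 Solvers

Problem (1) is solved in $O(n\log n)$ operations on polytrees [1, 3]. On general DAGs, high accuracy is reached by interior point methods [4], now in almost linear time [5]. These algorithms read all of $u_0$. Sublinear algorithms for image matching under affine deformations were studied in [6].

### 2.2 Monotonicity testing

Fischer et al. [7] studied the number of queries needed to test monotonicity on a known partial order. They related the distance to monotonicity to matchings of violated pairs. Using graphs with many large induced matchings, they showed that the number of queries cannot be bounded in general, even for Boolean functions.

Bounds independent of $n$ are known for Boolean functions on special orders, such as rooted forests [7] and grids of fixed dimension [8]. They extend to $[0,1]$-valued functions with the $\ell^1$ distance [9]. Planar orders have unbounded order dimension [10], so they do not embed in grids of fixed dimension.

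For planar DAGs, the closest earlier result is the tester of Bhattacharyya et al. [11], which makes $O(\log^2n/\epsilon)$ queries. It is efficiently constructible, covers all minor-free graphs, and handles arbitrary real values in the Hamming distance. To our knowledge, no bound independent of $n$ was known for planar DAGs, even for Boolean functions. Recent work on general DAGs includes real-valued testing [12] and streaming [13].

### 2.3 Local algorithms and sparsification

The local correctors of [14, 15] have a cost that grows with the number of elements comparable to a given one. In an image, this number can be of order $n$.

The relation between matching sparsifiers and induced matchings is due to Goel, Kapralov and Khanna [16], and a formulation through hitting sets appears in [17]. Section 3.2 follows these ideas. We also use the passage from local to sublinear algorithms [18], the probabilistic proof of the crossing lemma [19], and Clarkson's reweighting [22]. Our sequences of coarsening partitions were suggested by twin-width [21].

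## 3 A bounded number of comparisons per pixel

### 3.1 Far pairs

**Definition 1** For disjoint sets $A,B\subseteq\Omega$, let $\nu(A,B)$ be the largest size of a matching in $P\cap(A\times B)$. The pair $(A,B)$ is *$\epsilon$-far* if $\nu(A,B)\ge\epsilon n$.

One should think of $A$ as bright pixels and of $B$ as dark ones. Each element of $P\cap(A\times B)$ is then a violated comparison. The core of the paper is the following statement.

**Theorem 2** *For each $\epsilon\in(0,1/2]$ there is a number $\delta(\epsilon)\in(0,1)$, with $\delta(\epsilon)\ge\epsilon^{O(1)}$, such that the following holds. If $G$ is a planar DAG and an $\epsilon$-far pair exists, then some probability measure $\mu$ on $P$ satisfies $\mu(A\times B)\ge\delta(\epsilon)$ for all $\epsilon$-far pairs $(A,B)$.*

It is proved in Appendices A and B.

### 3.2 Proof of Theorem 1

The next lemma is known [7, 9]. We include a proof for completeness.

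**Lemma 1** *Let $v\in[0,1]^\Omega$, $A_s=\{v>s\}$ and $B_s=\{v\le s\}$. Then $\operatorname{dist}_1(v,\mathcal U)\le\int_0^1\nu(A_s,B_s)\,ds$.*

*Proof* By linear programming duality, the distance is the maximum of $\sum_{(x,y)\in P}f_{xy}(v(x)-v(y))$ over nonnegative flows $f$ whose divergence lies in $[-1,1]$ at every pixel. Decompose $f$ into cycles and paths. Cycles contribute nothing, and each path can be replaced by the pair of its endpoints. This gives a fractional matching between the pixels of positive and negative divergence.

Since the bipartite matching polytope is integral, some matching $M\subseteq P$ satisfies $\operatorname{dist}_1(v,\mathcal U)\le\sum_{(x,y)\in M}(v(x)-v(y))_+$. The last sum equals $\int_0^1|M\cap(A_s\times B_s)|\,ds$. ∎

Put $\epsilon'=\epsilon/2$ and $\delta=\delta(\epsilon')$. If no $\epsilon'$-far pair exists, Lemma 1 shows that $H=\emptyset$ works.

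Otherwise, draw a list of $L=\lceil2n/\delta\rceil$ independent samples from $\mu$. For a given $\epsilon'$-far pair, the list misses $A\times B$ with probability at most $e^{-2n}$. There are at most $3^n$ far pairs, so some list meets all of them.

Let $R$ be the set of pixels that occur more than $2L/(\epsilon'n)$ times in this list. Then $|R|\le\epsilon'n$. Let $H$ consist of the listed pairs that avoid $R$. Its degree is at most $6/(\epsilon'\delta)$.

Fix $v$ and $s$, and let $m_s=|H\cap(A_s\times B_s)|$. Remove from $A_s$ and $B_s$ the set $R$ and the first pixels of these $m_s$ pairs. The remaining sets $A_s',B_s'$ span no listed pair, and

$$\nu(A_s,B_s)\le\nu(A_s',B_s')+\epsilon'n+m_s. \tag{3}$$

By the choice of the list, $\nu(A_s',B_s')<\epsilon'n$. Integrating (3) over $s$ and applying Lemma 1 gives (2). ∎

**Corollary 1** *For every planar DAG there is a nonadaptive test that reads $\epsilon^{-O(1)}$ values of $v\in[0,1]^\Omega$. It always accepts if $v\in\mathcal U$, and it rejects with probability at least $2/3$ if $\operatorname{dist}_1(v,\mathcal U)\ge\epsilon n$.*

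*Proof* Take $H$ with tolerance $\epsilon/2$ and degree at most $d$. In the second case, (2) shows that at least $\epsilon n/2$ of the at most $dn/2$ pairs of $H$ are violated. It suffices to check $O(d/\epsilon)$ random pairs. ∎

For Boolean $v$, thresholding shows that $\operatorname{dist}_1(v,\mathcal U)$ is the usual Hamming distance to monotonicity.

### 3.3 The role of planarity

If Theorem 2 failed, there would be many far pairs whose violated comparisons hardly overlap. We route a matching for each of them through *hubs*, vertices that serve $2^j$ violated pairs for some level $j$. Two pixels are equivalent at level $j$ if the hubs of level at least $j$ do not distinguish them.

Planarity enters twice. Euler's formula shows that the partners of a typical pixel at levels well below $j$ lie in at most 32 classes. A crossing argument shows that a typical matched pair has an endpoint at which no other pair has a nearby level.

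We then let $j$ increase, so that the classes merge, and count how fast the different far pairs come to overlap. The count does not involve the number of levels, which is why no factor $\log n$ appears.

### 3.4 Constructing the graph

The obstacle to an efficient construction is the search for an image violating (2). If such images are supplied, few of them are needed.

**Proposition 1** *For a planar DAG, a randomized algorithm can maintain a set $H\subseteq P$ of degree $\epsilon^{-O(1)}$ as follows. Each time it is shown an image $v\in[0,1]^\Omega$ violating (2), it replaces $H$, in time polynomial in $n$, $|V|$ and $1/\epsilon$. With probability at least $1-e^{-n}$, this happens at most $\epsilon^{-O(1)}\log n$ times, however the images are chosen.*

The proof is in Appendix C.

## 4 A first order solver with a universal bound

### 4.1 The algorithm

Let $H$ have tolerance $\epsilon^2/8$ and degree at most $d$, where $1\le d\le\epsilon^{-O(1)}$. Define $(Kv)_{xy}=v(x)-v(y)$ for $(x,y)\in H$. We replace (1) by the minimization of

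$$F(v)=\tfrac12\|v-u_0\|_2^2+\sum_{(x,y)\in H}\big((Kv)_{xy}\big)_+ .$$

The dual problem is

$$\max_{\lambda\in[0,1]^H}\ \Phi(\lambda)=\langle\lambda,Ku_0\rangle-\tfrac12\|K^T\lambda\|_2^2. \tag{4}$$

It has the same form as the dual in [1], but the multipliers now lie in a unit box.

**Algorithm 1** Starting from $\lambda^{(0)}=0$, run $k$ iterations of the accelerated projected gradient method [23] on (4), with step $1/(2d)$. Return the image $v^{(k)}$ obtained by clipping $u_0-K^T\lambda^{(k)}$ to $[0,1]$.

### 4.2 Complexity analysis

**Theorem 3** *Let $G$ be a planar DAG, $H$ as above, $u_0\in[0,1]^\Omega$ and $k=\lceil4d/\epsilon\rceil$. Then*

$$\|v^{(k)}-u^\star\|_2\le\epsilon\sqrt n .$$

*Moreover, each value $v^{(k)}(x)$ depends only on a fixed set of at most $(d+1)^k$ values of $u_0$.*

**Corollary 2** *Under the same assumptions, suppose that $H$ is stored as adjacency lists, and let $\rho\in(0,1/2]$. With probability at least $1-\rho$, one can estimate $\Delta/n$ within $2\epsilon$ using $\exp(\epsilon^{-O(1)})\log(1/\rho)$ pixel reads and arithmetic operations.*

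Both are proved in Appendix C.

Since $0\in\mathcal U$, we have $\|u_0\|_2^2\ge2\Delta$, and this norm can also be estimated by sampling. Hence, when $\Delta/n$ exceeds a fixed positive threshold, the SNR is obtained to any fixed precision in decibels at a cost independent of $n$.

For registration, let $\mathcal D$ be a finite family of deformations acting on $u_0$, each evaluable at a pixel in constant time. The same graph $H$ serves for all of them. A union bound shows that one can find the best deformation, up to an error $O(\epsilon)$ on $\Delta/n$ and with probability $2/3$, in $\exp(\epsilon^{-O(1)})|\mathcal D|\log(2|\mathcal D|)$ operations.

## 5 Images in dimension three

Models based on a chain or a tree remain planar in every dimension. The adjacency model does not.

**Theorem 4** *There are three-dimensional reference images with $n\to\infty$ voxels whose adjacency model, for the 6-connectivity, has the following properties.*

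1. *Every comparison graph with tolerance $1/24$ has degree $\Omega(\log n)$.*
2. *Every randomized adaptive algorithm that knows $u_1$ and estimates $\Delta/n$ within $10^{-3}$, with probability $2/3$ for each binary $u_0$, reads $\Omega(\log\log n)$ voxels in the worst case.*

The proof, in Appendix D, embeds an obstruction of the kind used in [7] into a volume. We have not tried to optimize these growth rates.

## A Three properties of planar orders

### A.1 Bundles

To each $\epsilon$-far pair $(A,B)$ we attach a matching by the following procedure, with all choices fixed once and for all.

Let $J=\lceil\log_2n\rceil$, and go through the stages $j=J,J-1,\dots,0$. At stage $j$, look for a vertex $h$ and for sets of unused pixels $X\subseteq A$ and $Y\subseteq B$ such that

$$|X|=|Y|=2^j,\qquad \pi(a)\leadsto h\leadsto\pi(b)\quad\text{for all }a\in X,\ b\in Y.$$

As long as they exist, form the *bundle* $(h,X,Y)$, match $X$ with $Y$, and mark their pixels as used.

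Each resulting *match* $e=(a,b)$ has a *level* $\ell(e)=j$ and a *hub* $h(e)=h$. We fix for it a directed path $\gamma(e)$ from $\pi(a)$ to $\pi(b)$ through $h$. After stage $0$ the matching is maximal, so it has between $\epsilon n/2$ and $n/2$ matches. Two paths are said to *meet* if they share a vertex.

**Lemma 2** *For $j\ge0$, any directed path $Q$ meets $\gamma(e)$ for fewer than $2^{j+2}$ matches $e$ of level at most $j$.*

*Proof* Otherwise, take $2^{j+2}$ such matches, choose a meeting point for each, and order them along $Q$. Let $h$ be the meeting point of number $2^{j+1}$. The first pixels of the first $2^{j+1}$ matches reach $h$, and $h$ reaches the second pixels of the remaining ones. All these pixels were unused at the end of stage $j+1$, which exists because $2^{j+2}\le n$. That stage would have formed one more bundle. ∎

### A.2 Few types among the partners of a pixel

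Given a set $Z$ of vertices, the *type* of a vertex $v$ is $\{z\in Z:z\leadsto v\}$.

**Lemma 3** *Consider a planar DAG whose vertices are either ordinary vertices or probes, where a probe has no outgoing arc. Let $Z$ be a set of ordinary vertices from which every ordinary vertex is reachable. If every probe has six in-neighbors of pairwise distinct types, then there are at most $2|Z|$ probes.*

*Proof* Apply the following operations as long as possible.

- Delete an arc between ordinary vertices if there is another directed path from its tail to its head. A parallel arc counts as such a path.
- If an ordinary vertex outside $Z$ has exactly one incoming arc, contract it into the tail of that arc.

In the second operation the two vertices have the same type. Both operations preserve planarity, acyclicity, types and the hypothesis on the probes.

At the end, the graph on the $m$ remaining ordinary vertices is simple. It has no triangle, since an acyclic triangle contains a redundant arc. Each of its vertices outside $Z$ has in-degree at least two, so it has at least $2(m-|Z|)$ arcs.

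Any six vertices of a triangle-free graph include three that are pairwise nonadjacent. For each of the $N$ probes, keep one arc from each of three such in-neighbors, and delete its other arcs. The resulting graph is simple, planar and triangle-free. Euler's formula gives

$$2(m-|Z|)+3N\le2(m+N),$$

that is, $N\le2|Z|$. ∎

**Lemma 4** *Let $G$ be a planar DAG and $Z\subseteq V$. Consider a family of pairs $(a,b)\in P$, each with a directed path from $\pi(a)$ to $\pi(b)$. Suppose that every directed path of $G$ meets the paths of at most $D\ge1$ members of the family. Call a pixel $a$ rich if the vertices $\pi(b)$, for $(a,b)$ in the family, have more than 32 distinct types. Then at most $2300D|Z|$ pixels are rich.*

*Proof* For each rich pixel $a$, choose 33 partners of distinct types. The union of the 33 corresponding paths is a connected graph, which we call the *star* of $a$. For every two of these partners, choose $z\in Z$ that reaches exactly one of them, and a directed path from $z$ to that partner. These $\binom{33}2=528$ paths are the *wires* of $a$.

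A single vertex is a directed path, so at most $D|Z|$ stars meet $Z$. Discard them. The star and the wires of a pixel consist of 561 directed paths, so they meet at most $561D$ other stars. The graph of these conflicts has average degree at most $1122D$. It therefore has an independent set $I$ containing a proportion at least $1/(1123D)$ of the remaining pixels.

The stars of $I$ are disjoint, and the wires of each avoid all the others. Stop each of these wires at its first vertex in its own star. Contract each star of $I$ to a probe, and keep only the arcs of the stopped wires. We obtain a planar DAG $G'$ in which the probes have no outgoing arc and every ordinary vertex is reachable from $Z$. A directed path between ordinary vertices of $G'$ is also a path of $G$.

Fix $a\in I$. For a chosen partner $b$, consider the wires of $a$ that led to $b$. Let $\mathcal K(b)$ be the set of types, computed in $G'$, of their last ordinary vertices. These vertices reach $\pi(b)$ in $G$. Hence every element of every member of $\mathcal K(b)$ reaches $\pi(b)$ in $G$.

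The 33 sets $\mathcal K(b)$ are distinct. Indeed, suppose that the vertex $z$ chosen for $b$ and $b'$ reaches $\pi(b)$ and not $\pi(b')$. Then $z$ belongs to a member of $\mathcal K(b)$ and to no member of $\mathcal K(b')$.

Since $33>2^5$, the probe of $a$ has in-neighbors of at least six types. Lemma 3 gives $|I|\le2|Z|$. The number of rich pixels is thus at most $D|Z|+2246D|Z|$. ∎

Reversing the arcs gives the same bound for a second pixel $b$, when its partners $a$ are classified by the set $\{z\in Z:\pi(a)\leadsto z\}$.

### A.3 Few matches have a common level at both ends

Suppose that a random $\epsilon$-far pair $(A,B)$ satisfies, for some $\delta\in(0,1)$,

$$\mathbb P(a\in A,\ b\in B)\le\delta\qquad\text{for all }(a,b)\in P. \tag{5}$$

Fix an integer $r\ge1$ and $\theta>0$. For $0\le j\le J$, let $W_j$ be the set of pixels that, with probability at least $\theta$, belong to a match of level in $[j-2r,j+2r]$. A pixel belongs to at most one match, so

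$$\sum_j|W_j|\le(4r+1)n/\theta. \tag{6}$$

**Lemma 5** *If $G$ is planar, the expected number of matches $e$ with both pixels in $W_{\ell(e)}$ is at most $n\big(17(4r+1)\sqrt\delta/\theta\big)^{1/2}$.*

*Proof* Fix $j$ and put $m=2^j$. For each bundle $(h,X,Y)$ of level $j$, call the elements of $(X\cap W_j)\times(Y\cap W_j)$ *links*. The *route* of a link $(a,b)$ follows the path of the match of $a$ up to $h$, and then the path of the match of $b$. It is a directed path. Each match is used by at most $2m$ routes. By Lemma 2, any directed path meets at most $8m^2$ routes.

Let $w(a,b)$ be the probability that $(a,b)$ is a link. By (5), $w(a,b)\le\delta$. Form a random bipartite graph on two copies of $W_j$. Independently for each $(a,b)$, include it with probability $w(a,b)/\delta$, and give it a route drawn from the law of its route conditional on being a link.

The expected number of edges is $N=\sum w(a,b)/\delta$. A fixed directed path meets on average at most $D=8m^2/\delta$ of their routes. By independence, the expected number of unordered pairs of edges whose routes meet is at most $ND/2$.

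Keep each vertex of this graph independently with probability $p=D^{-1/2}$. Then delete one edge from each surviving pair of edges that have four distinct endpoints and whose routes meet. Draw each remaining edge in a thin neighborhood of its route, in a plane embedding of $G$. Edges without a common endpoint do not cross in this drawing.

The Hanani–Tutte theorem [20] states that a graph is planar if it has a drawing in which any two edges without a common endpoint cross an even number of times. Our graph is therefore planar, and has at most three times as many edges as vertices. Taking expectations gives

$$p^2N-p^4ND/2\le6p|W_j|,$$

so $N\le12\sqrt D\,|W_j|$. The expected number of links of level $j$ is $\delta N\le34m\sqrt\delta\,|W_j|$.

For a bundle $\beta$ of any level $j$, let $m_\beta=2^j$, and let $k_\beta$ count its matches with both pixels in $W_j$. It has at least $k_\beta^2$ links, and $\sum_\beta m_\beta\le n/2$. By the Cauchy–Schwarz inequality,

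$$\Big(\mathbb E\sum_\beta k_\beta\Big)^2\le\mathbb E\sum_\beta\frac{k_\beta^2}{m_\beta}\cdot\mathbb E\sum_\beta m_\beta\le17n\sqrt\delta\sum_j|W_j|.$$

We conclude with (6). ∎

## B Proof of Theorem 2

### B.1 A lemma on merging partitions

**Lemma 6** *Let $F_1\subseteq F_2\subseteq\dots\subseteq F$ be a finite sequence of finite sets. Let $\mathcal P_s$ be a partition of $F_s$ into at most $k$ blocks, each of which is contained in a block of $\mathcal P_{s+1}$. For $e\in F$, let $N(e)$ count the distinct values of $\lfloor\log_2|X|\rfloor$ over all blocks $X$ containing $e$. Then $\sum_eN(e)\le3k|F|$.*

*Proof* We use induction on $k$. The claim is trivial if there are no blocks. Otherwise, pick an element of the first nonempty $F_s$, and call the blocks containing it *main*.

The main blocks are nested. For each dyadic range of sizes, their contribution to the sum is at most the size of the largest main block in that range. These sizes add up to at most $3|F|$.

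Any two blocks are nested or disjoint, so the inclusion-maximal non-main blocks are disjoint. Let $F'$ be one of them. Up to the time at which $F'$ appears, the blocks inside it form a sequence of partitions as in the statement. Each has at most $k-1$ blocks, because a main block is also present. By induction they contribute at most $3(k-1)|F'|$. Summing over $F'$ proves the claim. ∎

### B.2 Independent far pairs

Set

$$t=\big\lfloor(3120/\epsilon)^{390}\big\rfloor+1,\qquad \eta=\frac{\epsilon}{100},\qquad \theta=\frac{\epsilon}{25t},$$

$$r=\Big\lceil\log_2\frac{10^6t^2}{\epsilon}\Big\rceil,\qquad \delta=\Big(\frac{\theta\epsilon^2}{42500(4r+1)}\Big)^2 .$$

Then $\delta\ge\epsilon^{O(1)}$. Suppose that Theorem 2 fails for this $\delta$. By the minimax theorem, some random $\epsilon$-far pair satisfies (5).

Take independent copies $(A_i,B_i)$ for $i\in[t]=\{1,\dots,t\}$. Let $\Gamma$ be the disjoint union of their matchings, and give the *color* $c(e)=i$ to the matches of the $i$-th copy. We have $\epsilon tn/2\le|\Gamma|\le tn/2$, and matches that share a pixel have different colors.

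For $j\ge0$, let $Z_j$ be the set of hubs of all bundles of level at least $j$. Define two partitions of $\Omega$:

- $\mathcal A_j$ classifies a pixel $x$ by the set $\{z\in Z_j:\pi(x)\leadsto z\}$;
- $\mathcal B_j$ classifies it by the set $\{z\in Z_j:z\leadsto\pi(x)\}$.

They become coarser as $j$ increases, and have a single class for $j>J$. Let $\mathcal A_j^i$ and $\mathcal B_j^i$ be defined in the same way without the bundles of color $i$. They are coarser than $\mathcal A_j$ and $\mathcal B_j$, and they are independent of $(A_i,B_i)$.

Let $A_i^\circ$ consist of the pixels $a\in A_i$ such that, for every $j\ge0$, the class $X$ of $a$ in $\mathcal A_j^i$ satisfies $|A_i\cap X|\ge\eta|X|$. The maximal classes violating this inequality are disjoint, so $|A_i\setminus A_i^\circ|\le\eta n$. Define $B_i^\circ$ likewise from the partitions $\mathcal B_j^i$. Both sets are nonempty, since $|A_i|,|B_i|\ge\epsilon n$.

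Finally, put

$$S_j(x)=\{i:\text{the class of }x\text{ in }\mathcal A_j\text{ meets }A_i^\circ\},$$

$$T_j(x)=\{i:\text{the class of }x\text{ in }\mathcal B_j\text{ meets }B_i^\circ\}.$$

These sets increase with $j$ and equal $[t]$ for $j>J$.

### B.3 Discarding the exceptional matches

A match $e=(a,b)$ is *good* if it has the following four properties.

- **(a)** $a\in A^\circ_{c(e)}$ and $b\in B^\circ_{c(e)}$.
- **(b)** $S_{\ell(e)}(a)\cap T_{\ell(e)}(b)\subseteq\{c(e)\}$.
- **(c)** For every $j\ge r$, the matches $(a,b')\in\Gamma$ of level at most $j-r$ have their pixels $b'$ in at most 32 classes of $\mathcal B_j$. Likewise, the matches $(a',b)\in\Gamma$ of level at most $j-r$ have their pixels $a'$ in at most 32 classes of $\mathcal A_j$.
- **(d)** The match is *isolated* at one of its two pixels: no other match at that pixel has a level within $2r$ of $\ell(e)$.

We show that each property fails for at most $\epsilon tn/50$ matches on average.

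*Property (a).* It fails for at most $2\eta nt=\epsilon tn/50$ matches.

*Property (b).* Fix $i$, condition on all the other copies, and let $e=(a,b)$ be one of their matches. Let $X$ and $Y$ be the classes of $a$ in $\mathcal A^i_{\ell(e)}$ and of $b$ in $\mathcal B^i_{\ell(e)}$. The hub $h(e)$ is among those that define these partitions. Hence $\pi(x)\leadsto h(e)\leadsto\pi(y)$ for all $x\in X$ and $y\in Y$. By (5) and the disjointness of $A_i$ and $B_i$,

$$\mathbb E\big[\,|A_i\cap X|\,|B_i\cap Y|\,\big]\le\delta|X||Y|.$$

If $i\in S_{\ell(e)}(a)\cap T_{\ell(e)}(b)$, then $X$ meets $A_i^\circ$ and $Y$ meets $B_i^\circ$, so the product inside the expectation is at least $\eta^2|X||Y|$. This has probability at most $\delta/\eta^2$. Summing over $i$ and $e$ gives at most $t^2n\delta/(2\eta^2)\le\epsilon tn/50$.

*Property (c).* Apply Lemma 4 and its reversed form to the matches of level at most $j-r$, with $Z=Z_j$. By Lemma 2 we may take $D=t2^{j-r+2}$. A bundle of level $\ell$ contains $2^\ell$ matches and contributes a hub only to $Z_0,\dots,Z_\ell$. Therefore $\sum_j2^j|Z_j|\le2|\Gamma|\le tn$. The number of pixels that are rich for some $j$, in either direction, is at most

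$$\sum_j4600\,t\,2^{j-r+2}|Z_j|\le18400\,t^22^{-r}n\le\epsilon n/50 .$$

Each of them belongs to at most $t$ matches.

*Property (d).* By Lemma 5 and the choice of $\delta$, on average at most $\epsilon tn/50$ matches have both pixels in $W_{\ell(e)}$. This is a first source of failure. Any other match has a pixel outside $W_{\ell(e)}$. By independence of the colors, it fails to be isolated at that pixel with probability at most $t\theta$. This second source accounts on average for at most $t^2n\theta/2=\epsilon tn/50$ matches. For (d), the bound $\epsilon tn/50$ thus applies to each of the two sources separately.

Altogether, the expected number of matches that are not good is at most $\epsilon tn/10$. Fix an outcome with at least $\epsilon tn/4$ good matches.

The rest of the proof uses only the nestedness of the partitions, the definitions of $S_j$ and $T_j$, and (a)–(d). These are symmetric under the exchange of first and second pixels. We may therefore assume that there is a set $\Gamma'$ of at least $\epsilon tn/8$ good matches, each isolated at its *second* pixel.

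### B.4 The counting argument

For $e=(a,b)\in\Gamma'$ and integers $p,q$, define the *overlap*

$$O_{p,q}(e)=S_{\max(p,\ell(e))}(a)\cap T_{\max(q,\ell(e))}(b).$$

Move $(p,q)$ from $(-r,0)$ to $(J+1,J+1+r)$ by increasing $q$ and $p$ by one in turn, starting with $q$. By (a) and (b), each overlap starts at $\{c(e)\}$. It increases along the way and ends at $[t]$.

At each step we divide the matches whose overlap can change into groups.

*Steps that increase $q$.* Before such a step, $q=p+r$. Only the matches of level at most $q$ can be affected, and we call them *active*. Fix a second pixel $b$. Group its matches of level at most $p-r$ according to the class of their first pixel in $\mathcal A_p$. By (c) this gives at most 32 groups. Its other active matches have levels in $(q-2r,q]$. By isolation there is at most one, and it forms a group by itself.

*Steps that increase $p$.* Before such a step, $q=p+r+1$. The active matches are now those of level at most $p$. Fix a first pixel $a$, and group its active matches according to the class of their second pixel in $\mathcal B_q$. By (c) there are at most 32 groups.

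In both cases, the matches of a group have the same overlap before the step and the same overlap after it. Their colors are distinct and belong to this overlap. Hence

$$\text{the size of a group is at most the size of its overlap before the step.} \tag{7}$$

At each step, charge every active match the increase in the size of its overlap, divided by the size of its group. At a step that increases $q$, the total charge at a pixel $b$ is at most $33\,|T_{q+1}(b)\setminus T_q(b)|$. At a step that increases $p$, the total charge at a pixel $a$ is zero if $p<0$, and at most $32\,|S_{p+1}(a)\setminus S_p(a)|$ otherwise. The total charge is thus at most $65tn$, and its average over $\Gamma'$ is at most $520/\epsilon$.

Let $N(e)$ count the distinct values of $\lfloor\log_2g\rfloor$, where $g$ runs over the sizes of the groups containing $e$. For a fixed pixel and a fixed kind of step, the successive groups only merge or gain members. Lemma 6 shows that the average of $N(e)$ over $\Gamma'$ is at most $3(33+32)=195$.

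Consequently, some $e\in\Gamma'$ has total charge at most $\kappa=1040/\epsilon$ and $N(e)\le390$. Let $j_1<\dots<j_N$ be its values of $\lfloor\log_2g\rfloor$. At its first active step its overlap is a singleton, so (7) gives $j_1=0$.

As long as all its groups have had size less than $2^{j_s+1}$, the bound on its charge gives

$$|O_{p,q}(e)|\le1+\kappa2^{j_s+1}\le3\kappa\,2^{j_s}. \tag{8}$$

For $s<N$, apply (7) and (8) at the first step where its group has size at least $2^{j_{s+1}}$. This yields $2^{j_{s+1}}\le3\kappa\,2^{j_s}$. Applying (8) at the end of the process, with $s=N$, we obtain

$$t\le3\kappa\,2^{j_N}\le(3\kappa)^N\le(3120/\epsilon)^{390}.$$

This contradicts the choice of $t$ and proves Theorem 2. ∎

## C Proofs of the algorithmic results

*Proof of Proposition 1* Let $\epsilon'=\epsilon/2$ and $\delta=\delta(\epsilon')$, and assume $P\ne\emptyset$. Maintain weights on $P$, initially equal to one. Draw $L=\lceil20n/\delta^2\rceil$ pairs with probabilities proportional to the weights, and prune this list as in Section 3.2 to obtain $H$.

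Suppose that $v$ violates (2). By (3) and Lemma 1, some pair $(A'_s,B'_s)$ is $\epsilon'$-far and is missed by the list. It is found with at most $n$ bipartite matching computations. Double the weights in $P\cap(A_s'\times B_s')$ and draw a new list.

With probability at least $1-3^ne^{-5n/\delta}$, a given list meets every product $A\times B$ of disjoint sets that carries a proportion at least $\delta/4$ of the weight. A union bound shows that this holds for the first $\lfloor5\ln n/\delta\rfloor+1$ lists with probability at least $1-e^{-n}$. Each corresponding update then multiplies the total weight by at most $1+\delta/4$.

By Theorem 2, after $m$ updates some element of $P$ has been doubled at least $\delta m$ times. Hence $2^{\delta m}\le n^2e^{\delta m/4}$, which forces $m\le5\ln n/\delta$. ∎

*Proof of Theorem 3* Let $v^H$ minimize $F$. Clipping to $[0,1]$ preserves $\mathcal U$ and increases neither term of $F$, so $v^H$ and $u^\star$ take values in $[0,1]$.

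Let $u\in\mathcal U\cap[0,1]^\Omega$ be nearest to $v^H$ in $\ell^1$. The quadratic loss at each pixel is 1-Lipschitz on $[0,1]$. Using (2) with tolerance $\epsilon^2/8$, we get

$$F(u^\star)=\Delta\le\tfrac12\|v^H-u_0\|_2^2+\|u-v^H\|_1\le F(v^H)+\epsilon^2n/8 .$$

Since $F$ is 1-strongly convex, $\|u^\star-v^H\|_2\le\epsilon\sqrt n/2$.

Let $\lambda^\star$ solve (4), so that $v^H=u_0-K^T\lambda^\star$. We have $\|K\|^2\le2d$ and $\|\lambda^\star\|_2^2\le|H|\le dn/2$. For a gradient with Lipschitz constant $\Lambda$ and the step $1/\Lambda$, the objective gap of the accelerated method after $k$ iterations is at most $2\Lambda\|\lambda^{(0)}-\lambda^\star\|_2^2/(k+1)^2$ [23]. Expanding the quadratic $\Phi$ at its constrained maximizer therefore gives

$$\tfrac12\|K^T(\lambda^{(k)}-\lambda^\star)\|_2^2\le\Phi(\lambda^\star)-\Phi(\lambda^{(k)})\le\frac{2d^2n}{(k+1)^2}.$$

Thus $\|v^{(k)}-v^H\|_2\le2d\sqrt n/(k+1)\le\epsilon\sqrt n/2$, which proves the error bound.

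An iteration updates the multiplier of a pair from the values of $u_0$ at its two pixels and from the multipliers of the pairs containing them. By induction, $v^{(k)}(x)$ depends only on the pixels within distance $k$ of $x$ in $H$. ∎

*Proof of Corollary 2* The Lipschitz bound above gives

$$\Big|\tfrac12\|v^{(k)}-u_0\|_2^2-\Delta\Big|\le\|v^{(k)}-u^\star\|_1\le\epsilon n.$$

Average $\frac12(v^{(k)}(x)-u_0(x))^2$ over $O(\epsilon^{-2}\log(1/\rho))$ independent uniform pixels, and apply Hoeffding's inequality. Each term is computed by running Algorithm 1 on the neighborhood of radius $k$ of $x$ in $H$. ∎

## D Proof of Theorem 4

*A graph with many induced matchings.* Consider the cube $\{0,1\}^t$, with $t\ge2$. Call its vertices of even weight *sources* and its vertices of odd weight *sinks*. Number each kind from $1$ to $N=2^{t-1}$.

Let $M_i$ match each source whose $i$-th coordinate is zero with its neighbor in direction $i$. These $t$ matchings are edge-disjoint and have $N/2$ edges each. They are induced: the only cube edges between the sources and the sinks of $M_i$ are those of $M_i$.

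*The reference image.* Let $\Omega=[2N]\times[2N]\times[2N+1]$, so that $8N^3\le n\le12N^3$. Define $u_1$ to be

- $0$ on the slab $\{2a\}\times[2N]\times[N]$, for each source $a$;
- $1$ on the connector voxel $(2a,2b,N+1)$, for each cube edge $ab$;
- $2$ on the slab $[2N]\times\{2b\}\times\{N+2,\dots,2N+1\}$, for each sink $b$;
- $3$ on the remaining voxels, which form the background.

Each slab is a level-line of $2N^2$ voxels. The slab of a source $a$ precedes that of a sink $b$ exactly when $ab$ is a cube edge. There is no other relation between distinct slabs.

All the images below equal $1$ on the background and $0$ on the connectors, and carry one bit on each slab. An image *of index $i$* has bit $0$ on the sources outside $M_i$ and bit $1$ on the sinks outside $M_i$.

*The degree.* Let $v_i$ be the image of index $i$ with bit $1$ on the sources of $M_i$ and bit $0$ on its sinks. Pairing the voxels of matched slabs gives $\operatorname{dist}_1(v_i,\mathcal U)\ge N^3\ge n/12$.

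Let $H$ have tolerance $1/24$ and degree $d$. Then each $v_i$ violates at least $n/24$ pairs of $H$. At most $dN^2$ pairs contain a connector, and any other pair is violated for at most one index $i$. Hence $tn/24\le dn/2+tdN^2\le dn$, and $d\ge t/24=\Omega(\log n)$.

*The number of reads.* Choose $i$ uniformly and consider two random images of index $i$. In the first, the two ends of each edge of $M_i$ receive a common uniform bit, independently over the edges. In the second, all the vertices of $M_i$ receive independent uniform bits.

The first image can be brought into $\mathcal U$ by changing only connectors, so $\Delta\le N^2/2=o(n)$. In the second, with probability tending to one, at least $N/10$ edges of $M_i$ have source bit $1$ and sink bit $0$. Each costs at least $N^2/2$, so $\Delta\ge n/240$. An estimator as in the theorem therefore distinguishes the two laws with advantage at least $1/3-o(1)$.

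Fix its random choices, and suppose that it makes at most $q$ reads. Its decision tree has at most $2^q$ branches, each of which involves at most $q^2$ pairs of slabs. For all but $2^qq^2$ indices $i$, no branch reads both ends of an edge of $M_i$. For such an index, the answers have the same law in the two cases. Thus $2^qq^2/t\ge1/3-o(1)$, and $q=\Omega(\log t)=\Omega(\log\log n)$. ∎
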